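# On the Set of Possible Minimizers of a Sum of a Known Function and Several Unknown Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study where the minimizer of a sum of convex functions on $\mathbb R^n$ can lie when one summand is known and the other $m$ are described only by curvature bounds and by regions containing their minimizers. Kuwaranancharoen and Sundaram gave a necessary condition for $m=1$, and later exact conditions require the individual minimizers to be known. We give a necessary and sufficient condition, in the form of a linear matrix inequality, for regions described by fewer than $n$ spherical or linear constraints in total. For balls, the condition is exact when $n>m$, and it can then be checked to any tolerance in polynomial time. This threshold is sharp: exactness can fail whenever $2\le n\le m$, and the membership problem is NP-hard already for $n=m$. We also bound the error of the condition, for balls and smooth unknown functions, in every dimension $n\ge2$.

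## I. Introduction

Objectives in machine learning, estimation and multi-agent control are often sums of functions held by different parties. A party with only a coarse description of the other summands cannot compute the minimizer of the sum. It can, however, ask which points are consistent with what it knows.

Kuwaranancharoen and Sundaram [1] posed this question for a known convex function plus one unknown strongly convex function whose minimizer lies in a given compact set. They derived a necessary condition and reduced it, for a ball, to a search along an arc. They left open both sufficiency and the properties of the resulting set. In [2] they treated two unknown functions with known minimizers, and deferred the case of minimizers known only up to compact sets [2, Sec. 3.1].

The closest later work is that of Zamani, Glineur and Hendrickx [3]. Using the interpolation theorem of [4], they obtained exact conditions for any number of known and unknown summands, provided that each unknown summand has a *known* minimizer. For minimizers confined to a common ball, they bounded the norm of the minimizer of the sum. Outer approximations for parametric families of objectives are computed in [5].

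In this paper, there are several unknown functions, and each has its own uncertainty region. The desired set is then a union of the sets in [3] over all placements of the minimizers, and searching over these placements is a nonconvex problem even for balls. We obtain the following results.

- The search is equivalent to a linear matrix inequality (LMI) if the regions are described by fewer than $n$ spherical or linear constraints in total (Theorem 1). Any number of the summands may be nonsmooth.
- For balls, the LMI reduces to explicit scalar inequalities when at most one unknown function is nonsmooth (Theorem 2). For smooth unknown functions with common parameters, its error is $O(1/m)$ in every dimension $n\geq2$ (Theorem 3).
- For $m$ balls, membership is NP-hard when $n=m$ (Theorem 4) and solvable to any tolerance in polynomial time when $n>m$ (Theorem 5).

Passing to a Gram matrix is standard in performance estimation [4], and general tightness theorems exist for relaxations of this kind [6], [7]. Applied directly to $m$ balls, the constraint count in [6] requires $n\ge 2m$. Reaching the sharp threshold takes a separate argument. That argument also covers arbitrarily many balls in dimension $n\ge3$ when their centers lie in an affine subspace of codimension two.

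### An Example Scenario

A server holds a loss function $f^k$ for a model with $n$ parameters, and $m$ clients hold private regularized losses. Each client reports an approximate local minimizer together with an error bound. The server wants to know whether a candidate model could minimize the total loss. Our results show that it can decide this by convex programming if there are fewer clients than parameters, and that the question is intractable in general once the two numbers are equal.

## II. Notation and Preliminaries

### A. Sets and Linear Algebra

We write $[m]=\{1,\dots,m\}$. The closed Euclidean ball is $\bar{\mathcal B}(x,\epsilon)$, the orthogonal projection onto a subspace $V$ is $P_V$, and sums of sets are Minkowski sums.

We use the following fact about Gram matrices. The set of pairs $(Z,T)$, where $Z$ has $s$ columns and $T\succeq Z^\top Z$, is convex by the Schur complement. Factoring $T-Z^\top Z=W^\top W$ shows that these $T$ are exactly the Gram matrices obtained by appending $s$ further coordinates to the columns of $Z$.

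### B. Convex Functions

Let $0<\sigma\le L\le\infty$ with $\sigma$ finite. The class $\mathcal S(\mathcal A,\sigma,L)$ consists of the $\sigma$-strongly convex functions $\mathbb R^n\to\mathbb R$ whose minimizer lies in $\mathcal A$ and, if $L<\infty$, whose gradient is $L$-Lipschitz. Put
$$\lambda=\tfrac12\left(\tfrac1\sigma+\tfrac1L\right),\qquad \delta=\tfrac12\left(\tfrac1\sigma-\tfrac1L\right),\qquad c=\tfrac{L+\sigma}2,\qquad r=\tfrac{L-\sigma}2 .$$
The next lemma is essentially [3, Lemma 2.2]. We include a proof because our functions must be finite everywhere.

**Lemma 1.** *Let $x,a,y\in\mathbb R^n$ and $d=x-a$. Some $h\in\mathcal S(\{a\},\sigma,L)$ satisfies $y\in\partial h(x)$ if and only if*
$$\|d-\lambda y\|\le\delta\|y\|. \tag{1}$$
*This is equivalent to $\|y-cd\|\le r\|d\|$ if $L<\infty$, and to $\langle y,d\rangle\ge\sigma\|d\|^2$ if $L=\infty$.*

*Proof.* Each inequality rearranges to $\langle d-y/\sigma,\,d-y/L\rangle\le0$. For $L=\infty$, necessity is the strong monotonicity of $\partial h$. For $L<\infty$, it is the inequality $(\sigma+L)\langle y,d\rangle\ge\sigma L\|d\|^2+\|y\|^2$ of [8, Thm. 2.1.12].

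For sufficiency, let $w=y-\sigma d$. If $L=\infty$, then $\langle w,d\rangle\ge0$, and we take $h(z)=\frac\sigma2\|z-a\|^2+\max\{0,\langle w,z-a\rangle\}$. If $L<\infty$, then $\|w\|^2\le(L-\sigma)\langle w,d\rangle$. We take the quadratic with minimizer $a$ and Hessian $\sigma I+ww^\top/\langle w,d\rangle$, omitting the second term if $w=0$. ∎

We also use the minimax theorem [9]: if $X$ is compact and convex, $Y$ is convex, and $\phi$ is continuous, concave on $X$ and convex on $Y$, then $\max_X\inf_Y\phi=\inf_Y\max_X\phi$.

## III. Problem Statement

Let
$$f=f^k+f_1^u+\dots+f_m^u .$$
The convex function $f^k:\mathbb R^n\to\mathbb R$ is known. Of $f_i^u$ we know only that it lies in $\mathcal S(\mathcal A_i,\sigma_i,L_i)$, where $\mathcal A_i$ is nonempty and compact. The constants $\lambda_i,\delta_i,c_i,r_i$ are defined from $\sigma_i,L_i$ as above. We seek the set $\mathcal M$ of points that minimize $f$ for some admissible $f_1^u,\dots,f_m^u$.

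For a candidate point $x$, define
$$\mathcal G_i=\{y\in\mathbb R^n:\ \|d-\lambda_iy\|\le\delta_i\|y\|\ \text{ for some } d\in x-\mathcal A_i\}.$$
Lemma 1 and the sum rule for subdifferentials give
$$x\in\mathcal M\iff -g\in\mathcal G_1+\dots+\mathcal G_m\ \text{ for some } g\in\partial f^k(x). \tag{2}$$
The difficulty is that the sets $\mathcal G_i$ are in general not convex.

**Remark 1.** The setting of [1] is $m=1$, $L_1=\infty$. The exact conditions of [3] concern singletons $\mathcal A_i$.

## IV. Analysis for General Regions

### A. One Unknown Function

We first address the two questions raised in [1], dropping the index $i$. Part (a) below is a direct consequence of the known Lemma 1.

**Proposition 1.** *Let $m=1$.*

*(a) We have $x\in\mathcal M$ if and only if $\operatorname{dist}(x+\lambda g,\mathcal A)\le\delta\|g\|$ for some $g\in\partial f^k(x)$.*

*(b) If $\mathcal A$ is convex and $f^k$ is differentiable, then $\mathcal M$ is contractible.*

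*Proof.* Part (a) is (2). For (b), the map $x\mapsto x+\lambda\nabla f^k(x)$ is a homeomorphism of $\mathbb R^n$. Its inverse is the proximal map $J$ of $\lambda f^k$, and $I-J$ is nonexpansive. By (a), the image of $\mathcal M$ is
$$\{z:\ \operatorname{dist}(z,\mathcal A)\le(\delta/\lambda)\|z-J(z)\|\}\supseteq\mathcal A .$$
Moving $z$ a distance $s$ toward its projection on $\mathcal A$ lowers the left side by $s$. It lowers the right side by at most $s$, since $\delta\le\lambda$. Thus the image deformation retracts onto the convex set $\mathcal A$. ∎

For $L=\infty$ and $x\notin\mathcal A$, part (a) reads $\min_{a,g}\langle g,x-a\rangle/\|x-a\|^2\le-\sigma$, with $a\in\mathcal A$ and $g\in\partial f^k(x)$. The necessary condition of [1, Thm. 1] is therefore also sufficient.

### B. Several Unknown Functions

Suppose now that
$$\mathcal A_i=\{a:\ \varphi_{ij}(a)\le0,\ j\in[\ell_i]\},\qquad \varphi_{ij}(a)=\alpha_{ij}\|a\|^2+\langle\beta_{ij},a\rangle+\gamma_{ij},$$
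where $\alpha_{ij}$ may have either sign or vanish. This class includes points, balls, shells, intersections of balls and polytopes.

Fix $x$ and $g$, and let $\nu_{ij}=\nabla\varphi_{ij}(x)$. Then $-g\in\sum_i\mathcal G_i$ if and only if there are $d_i,y_i\in\mathbb R^n$ such that, for all $i$ and $j$,
$$\alpha_{ij}\|d_i\|^2-\langle\nu_{ij},d_i\rangle+\varphi_{ij}(x)\le0, \tag{3a}$$
$$\|d_i-\lambda_iy_i\|^2-\delta_i^2\|y_i\|^2\le0, \tag{3b}$$
$$\|g+y_1+\dots+y_m\|^2\le0. \tag{3c}$$

Let $Z=[d_1\cdots d_m\ y_1\cdots y_m]$. Each left side in (3) is an affine function of $(Z,Z^\top Z)$. Replace $Z^\top Z$ by a symmetric matrix variable $T$, and let $\Psi(Z,T)$ be the maximum of the resulting affine functions. We obtain the LMI
$$\Psi(Z,T)\le0,\qquad \begin{bmatrix}I&Z\\ Z^\top&T\end{bmatrix}\succeq0. \tag{4}$$
Let $\widehat{\mathcal M}$ be the set of $x$ for which (4) is feasible for some $g\in\partial f^k(x)$. Taking $T=Z^\top Z$ shows that $\mathcal M\subseteq\widehat{\mathcal M}$.

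Regard $\mathbb R^n$ as a subspace of $\mathbb E=\mathbb R^{n+2m}$. By Section II-A, (4) is feasible exactly when (3) has a solution with $d_i,y_i\in\mathbb E$. Let $\widehat{\mathcal G}_i$ be the set of $y_i\in\mathbb E$ that satisfy (3a) and (3b) together with some $d_i\in\mathbb E$. Define
$$V_i=\operatorname{span}\{\nu_{ij}:j\in[\ell_i]\},\qquad P_i=P_{V_i},\qquad \mathcal C_i=\{(P_iy,\|y\|^2):y\in\widehat{\mathcal G}_i\}.$$
Two lemmas prepare the passage from $\mathbb E$ back to $\mathbb R^n$.

**Lemma 2.**

*(a) The set $\mathcal C_i$ is convex.*

*(b) If $V_i\ne\mathbb R^n$, $y\in\mathbb R^n$ and $(P_iy,\|y\|^2)\in\mathcal C_i$, then $y\in\mathcal G_i$.*

*(c) If $\nu_{i1},\dots,\nu_{i\ell_i}$ are linearly independent and $(p,t)\in\mathcal C_i$, then there is $p'\in V_i$ with $(p',\|p'\|^2)\in\mathcal C_i$ and $\|p'\|^2\le t$.*

*Proof.* (a) For $d,y\in\mathbb E$, let $Z_0=[P_id\ \ P_iy]$ and let $T_0$ be the Gram matrix of $d,y$. Since $V_i$ has codimension at least two in $\mathbb E$, these pairs fill the convex set on which $T_0\succeq Z_0^\top Z_0$ and the columns of $Z_0$ lie in $V_i$. Conditions (3a) and (3b) are affine in $(Z_0,T_0)$. Hence $\mathcal C_i$ is a linear image of a convex set.

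(b) Choose $\hat d,\hat y\in\mathbb E$ satisfying (3a) and (3b) with $P_i\hat y=P_iy$ and $\|\hat y\|=\|y\|$. Write $y=P_iy+se$, where $s\ge0$ and $e\in\mathbb R^n$ is a unit vector orthogonal to $V_i$. Put
$$d=P_i\hat d+\|\hat d-P_i\hat d\|\,e\in\mathbb R^n.$$
Then $P_id=P_i\hat d$ and $\|d\|=\|\hat d\|$. Moreover, $\langle d,y\rangle\ge\langle\hat d,\hat y\rangle$ by the Cauchy–Schwarz inequality. Thus $(d,y)$ satisfies (3a) and (3b).

(c) Let $(\hat d,\hat y)$ give rise to $(p,t)$. By (3b), $\|\hat d\|\le(\lambda_i+\delta_i)\|\hat y\|=\sqrt t/\sigma_i$. By independence, there is $h\in V_i$ with $\langle\nu_{ij},h\rangle=\alpha_{ij}$ for all $j$. Let $u(s)=P_i\hat d-sh$. The quantities
$$\alpha_{ij}(\|\hat d\|^2-s)-\langle\nu_{ij},u(s)\rangle$$
do not depend on $s$. The continuous function $\|\hat d\|^2-s-\|u(s)\|^2$ is nonnegative at $s=0$ and nonpositive at $s=\|\hat d\|^2$. At a zero in this interval, $u=u(s)$ satisfies (3a) and $\|u\|\le\|\hat d\|$. The pair $(u,\sigma_iu)$ satisfies (3b), so $p'=\sigma_iu$ has the required properties. ∎

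The next lemma is an exchange argument in the spirit of the Shapley–Folkman lemma. Because of the rotational symmetry of the sets involved, it leaves only one exceptional summand.

Let $\hat y_i\in\widehat{\mathcal G}_i$ satisfy $\sum_i\hat y_i=-g$, and let $V\subseteq\mathbb R^n$ be a subspace containing every $V_i$. Define $\mathcal K$ as the set of $(v_i,t_i)_{i\in[m]}\in(V\times\mathbb R)^m$ such that
$$\sum_iv_i=-P_Vg,\qquad (P_iv_i,t_i)\in\mathcal C_i,\qquad \|v_i\|^2\le t_i\le\|\hat y_i\|^2. \tag{5}$$
This set is convex by Lemma 2(a), and it contains $(P_V\hat y_i,\|\hat y_i\|^2)_i$. On $\mathcal K$, put $\omega_i=(t_i-\|v_i\|^2)^{1/2}$.

**Lemma 3.** *If $\ell_i+\ell_{i'}\le\dim V$ for all $i\ne i'$, then $\mathcal K$ contains a point at which at most one $\omega_i$ is positive.*

*Proof.* Take a point of $\mathcal K$ with the fewest positive $\omega_i$. Suppose that two of them, say $\omega_1$ and $\omega_2$, are positive. There are two cases.

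(a) Suppose $V_1+V_2\ne V$. Choose a nonzero $h\in V$ orthogonal to $V_1+V_2$, and replace $(v_1,v_2)$ by $(v_1+sh,v_2-sh)$. The only conditions in (5) affected are $\|v_i\|^2\le t_i$ for $i=1,2$. Increase $s$ from zero until one of them becomes an equality.

(b) Suppose $V_1+V_2=V$. Since $\ell_1+\ell_2\le\dim V$, the vectors $\nu_{1j}$ and $\nu_{2j}$ together form a basis of $V$. Apply Lemma 2(c) to $(P_1v_1,t_1)$ to obtain $p'$. The map $h\mapsto(P_1h,P_2h)$ is a bijection from $V$ onto $V_1\times V_2$, so some $h\in V$ satisfies $P_1(v_1+h)=p'$ and $P_2h=0$. For $s\in[0,1]$, replace $(v_1,v_2,t_1)$ by
$$\big(v_1+sh,\ \ v_2-sh,\ \ (1-s)t_1+s\|p'\|^2\big).$$
By convexity of $\mathcal C_1$, all conditions in (5) persist except possibly $\|v_i\|^2\le t_i$ for $i=1,2$. These two are strict at $s=0$. The first is not strict at $s=1$, because $\|p'\|\le\|v_1+h\|$. Stop at the first $s$ where either becomes an equality.

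In both cases we reach a point of $\mathcal K$ with fewer positive $\omega_i$, which is a contradiction. ∎

We can now prove our main result.

**Theorem 1.** *Suppose that, at the point $x$,*

- *(H1) the vectors $\nu_{ij}$, $i\in[m]$, $j\in[\ell_i]$, do not span $\mathbb R^n$;*
- *(H2) $\ell_i+\ell_{i'}<n$ for all $i\ne i'$.*

*Then $x\in\mathcal M$ if and only if (4) is feasible for some $g\in\partial f^k(x)$. In particular, $\mathcal M=\widehat{\mathcal M}$ whenever $\ell_1+\dots+\ell_m<n$.*

*Proof.* Only sufficiency remains. Suppose (4) is feasible, and choose $\hat y_i\in\widehat{\mathcal G}_i$ with sum $-g$. By (H1), there is a unit vector $e\in\mathbb R^n$ orthogonal to every $V_i$. Form $\mathcal K$ with $V=\mathbb R^n\cap e^\perp$, set $\omega_0=|\langle g,e\rangle|$, and consider the continuous function
$$D=\sum_{i=0}^m\omega_i-2\max_{0\le i\le m}\omega_i\qquad\text{on }\mathcal K.$$

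At the point $(P_V\hat y_i,\|\hat y_i\|^2)_i$, the numbers $\omega_0,\dots,\omega_m$ are the lengths of the components of $g,\hat y_1,\dots,\hat y_m$ orthogonal to $V$. These components sum to zero, so $D\ge0$ by the triangle inequality.

By (H2), Lemma 3 gives a point at which at most two of $\omega_0,\dots,\omega_m$ are positive. There $D\le0$. Since $\mathcal K$ is convex, $D$ vanishes at some point $(v_i,t_i)_i\in\mathcal K$.

At that point the largest $\omega_i$ equals the sum of the others, so $\sum_{i=0}^ms_i\omega_i=0$ for suitable signs $s_i$. Reversing all signs if necessary, we may assume $s_0\omega_0=\langle g,e\rangle$. Define
$$y_i=v_i+s_i\omega_ie\in\mathbb R^n,\qquad i\in[m].$$
Then $\sum_iy_i=-g$ and $(P_iy_i,\|y_i\|^2)=(P_iv_i,t_i)\in\mathcal C_i$. Lemma 2(b) gives $y_i\in\mathcal G_i$, and (2) gives $x\in\mathcal M$. ∎

If $f^k$ is differentiable at $x$, the theorem replaces the search over functions and minimizers by a single convex feasibility problem.

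**Remark 2.** The proof yields $\|y_i\|\le\|\hat y_i\|$. Hence the LMI remains exact if one adds bounds $\|y_i\|^2\le B_i^2$ on the subgradients at the minimizer of the sum, of the kind imposed in [2] and [3, Prop. 3.3].

## V. Analysis for the Case where the Regions are Balls

Let $\mathcal A_i=\bar{\mathcal B}(\bar x_i,\epsilon_i)$ with $\epsilon_i\ge0$, and put $b_i=x-\bar x_i$. We take $\ell_i=1$ and $\varphi_{i1}(a)=\|a-\bar x_i\|^2-\epsilon_i^2$, so that $\nu_{i1}=2b_i$. Theorem 1 gives $\mathcal M=\widehat{\mathcal M}$ in each of the following cases:

- (B1) $n>m$;
- (B2) $n\ge3$, $m$ is arbitrary, and the centers lie in an affine subspace of dimension $n-2$.

Conditions (3a) and (3b) now say that $d_i$ lies in two balls. Eliminating $d_i$ gives
$$\widehat{\mathcal G}_i=\{y\in\mathbb E:\ \|b_i-\lambda_iy\|\le\epsilon_i+\delta_i\|y\|\}. \tag{6}$$

### A. An Explicit Condition

For $\tau\in(0,1)^m$, define
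$$\kappa_i=\lambda_i^2-\frac{\delta_i^2}{1-\tau_i},\qquad \Delta_i=\frac{\delta_i^2\|b_i\|^2}{1-\tau_i}+\frac{\kappa_i\epsilon_i^2}{\tau_i},$$
and, when no $\kappa_i$ vanishes,
$$z(\tau)=\sum_i\frac{\lambda_ib_i}{\kappa_i},\qquad R(\tau)=\sum_i\frac{\sqrt{\max\{\Delta_i,0\}}}{\kappa_i}.$$

**Theorem 2.** *Suppose that at most one $L_i$ is infinite. Then $x\in\widehat{\mathcal M}$ if and only if some $g\in\partial f^k(x)$ satisfies, for all $\tau\in(0,1)^m$,*
$$\begin{aligned}\|g+z(\tau)\|&\le R(\tau)&&\text{if all }\kappa_i\text{ are positive},\\ \|g+z(\tau)\|&\ge-R(\tau)&&\text{if one }\kappa_i\text{ is negative and the rest are positive}.\end{aligned} \tag{7}$$
*Under (B1) or (B2), this condition characterizes $\mathcal M$.*

*Proof.* Let
$$\psi_i(y;\tau_i)=\|b_i-\lambda_iy\|^2-\frac{\epsilon_i^2}{\tau_i}-\frac{\delta_i^2\|y\|^2}{1-\tau_i}.$$
For $s,t\ge0$ we have $(s+t)^2=\inf_{0<\theta<1}\big(s^2/\theta+t^2/(1-\theta)\big)$. By (6), $y\in\widehat{\mathcal G}_i$ if and only if $\psi_i(y;\tau_i)\le0$ for all $\tau_i$.

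For $\kappa_i\ne0$, completing the square gives
$$\psi_i(y;\tau_i)=\kappa_i\|y-\lambda_ib_i/\kappa_i\|^2-\Delta_i/\kappa_i.$$
Hence $\mathcal Q_i=\{y\in\mathbb E:\psi_i(y;\tau_i)\le0\}$ is a closed ball if $\kappa_i>0$, and the complement of a possibly empty open ball if $\kappa_i<0$. In the two cases listed in (7), the stated inequality says exactly that $-g\in\sum_i\mathcal Q_i$. If two or more $\kappa_i$ are negative, then $\sum_i\mathcal Q_i=\mathbb E$. Since $\widehat{\mathcal G}_i\subseteq\mathcal Q_i$, feasibility of (4) implies (7).

Conversely, suppose (4) is infeasible for $g$. Let $\mathcal Y=\{y\in\mathbb E^m:\sum_iy_i=-g\}$ and $I_\eta=[\eta,1-\eta]$. The closed sets
$$\{y\in\mathcal Y:\ \psi_i(y_i;\tau_i)\le\eta\ \text{ for all } i \text{ and all }\tau_i\in I_\eta\}$$
decrease as $\eta\downarrow0$ and have empty intersection. They are bounded for small $\eta$. Indeed, if $L_i<\infty$, then $\kappa_i>0$ for small $\tau_i$, which bounds $y_i$, and a remaining $y_i$ is determined by the others. By compactness, one of these sets is empty. Fix the corresponding $\eta$.

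The image $\mathcal P$ of $\mathcal Y$ under $y\mapsto(\langle b_i,y_i\rangle,\|y_i\|^2)_i$ is convex by Section II-A. Each $\psi_i$ is affine on $\mathcal P$ and concave in $\tau_i$. The minimax theorem, applied to $\sum_i\mu_i\max_{\tau_i\in I_\eta}\psi_i$, gives a probability vector $\mu$ for which this function is at least $\eta$ on $\mathcal P$. A second application gives a single $\tau\in I_\eta^m$ with
$$\sum_i\mu_i\psi_i(y_i;\tau_i)\ge\eta\qquad\text{for all }y\in\mathcal Y.$$

Decreasing $\tau_i$ does not decrease the quadratic term of $\psi_i$, leaves its linear term unchanged, and changes its constant term continuously. We may therefore arrange that no $\kappa_i$ vanishes while the sum stays positive on $\mathcal Y$. Then $-g\notin\sum_i\mathcal Q_i$. It follows that at most one $\kappa_i$ is negative and that (7) fails. ∎

When all $\epsilon_i=0$ and all $L_i<\infty$, letting $\tau\to0$ in (7) gives $\|g+\sum_ic_ib_i\|\le\sum_ir_i\|b_i\|$. This is the condition of [3, Prop. 4.3].

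### B. Accuracy in Every Dimension

Without (B1) or (B2), the set $\widehat{\mathcal M}$ is still close to $\mathcal M$.

**Theorem 3.** *Suppose $n\ge2$ and all $L_i$ are finite. Then*
$$\mathcal M\subseteq\widehat{\mathcal M}\subseteq\mathcal M+\bar{\mathcal B}\left(0,\ \frac{\max_i(L_i-\sigma_i)\epsilon_i}{2\sum_i\sigma_i}\right).$$

*Proof.* Let $x\in\widehat{\mathcal M}$ and apply Lemma 3 with $V=\mathbb R^n$. After relabeling, we obtain $\sum_iv_i=-g$ and $\omega_i=0$ for $i\ge2$. By Lemma 2(b), $v_i\in\mathcal G_i$ for $i\ge2$.

Let $e'\in\mathbb E$ be a unit vector orthogonal to $\mathbb R^n$. Membership in (6) depends only on $P_iy$ and $\|y\|$, so $\hat y=v_1+\omega_1e'\in\widehat{\mathcal G}_1$. Choose $\hat d\in\mathbb E$ with $\|\hat d-b_1\|\le\epsilon_1$ and $\|\hat y-c_1\hat d\|\le r_1\|\hat d\|$. Its projection $d$ onto $\mathbb R^n$ satisfies $\|d-b_1\|\le\epsilon_1$ and $\|\hat d-d\|\le\epsilon_1$. Therefore
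$$\|v_1-c_1d\|\le r_1\|d\|+r_1\epsilon_1,$$
and some $y_1\in\mathcal G_1$ lies within $r_1\epsilon_1$ of $v_1$.

Lemma 1 gives admissible functions with gradients $y_1,v_2,\dots,v_m$ at $x$. The resulting $f$ is $(\sum_i\sigma_i)$-strongly convex and has the subgradient $y_1-v_1$ at $x$. Its minimizer is thus within $r_1\epsilon_1/\sum_i\sigma_i$ of $x$. ∎

For common parameters, the error is at most $(L/\sigma-1)\epsilon/(2m)$, regardless of $n$, $f^k$ and the centers.

### C. Sharpness of the Threshold

To avoid issues of exact arithmetic, we define the *membership problem* with a tolerance. Assume $f^k$ is differentiable at $x$. The input consists of rational data $x$, $g=\nabla f^k(x)$, $\bar x_i,\epsilon_i,\sigma_i,L_i$, with at most one $L_i$ infinite, and a rational $\theta>0$. The answer must be "true" if $x\in\mathcal M$. It must be "false" if $x\notin\mathcal M$ even after every radius is increased by $\theta$. Otherwise either answer is allowed.

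The next lemma encodes the maximization of $S(z)=\sum_iz_i^3$ over the unit sphere of a subspace.

**Lemma 4.** *Let $\Pi\ne0$ be a rational $N\times N$ orthogonal projection matrix, and let*
$$\Lambda=\max\{S(z):\Pi z=z,\ \|z\|=1\}.$$
*Let $\Lambda_0\in[0,2]$ and $\Gamma\in(0,1]$ be rational with $|\Lambda-\Lambda_0|\ge\Gamma$. Put $\eta=1/\lceil CN/\Gamma\rceil$, where $C$ is a sufficiently large absolute constant. From $\Pi,\Lambda_0,\Gamma$ one can construct in polynomial time an instance with $n=m=N+1$ and linear $f^k$ such that:*

*(a) if $\Lambda>\Lambda_0$, then $0\in\mathcal M$;*

*(b) if $\Lambda<\Lambda_0$, then $0\notin\mathcal M$, even after every radius is increased by $\eta^7$;*

*(c) in both cases, $0\in\widehat{\mathcal M}$.*

*Proof.* All constants in $O(\cdot)$ below are absolute.

*Step 1: The instance.* Index the coordinates and the unknown functions by $0,\dots,N$, and let $e_0$ be the first coordinate vector. Let $q_1,\dots,q_N$ be the columns of $Q=2I-\Pi$, regarded as vectors orthogonal to $e_0$. Note that $1\le\|q_i\|\le2$. Take $x=0$, so that $\bar x_i=-b_i$, and set
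$$b_0=-5e_0,\qquad\epsilon_0=4,\qquad\sigma_0=\eta^4,\qquad L_0=\infty,$$
$$b_i=\eta^{-3}q_i,\qquad\epsilon_i=1,\qquad\sigma_i=1-r_i,\qquad L_i=1+r_i\qquad(i\ge1).$$
Here $r_i$ is an integer multiple of $\eta^7$ within $\eta^7$ of $\eta\|q_i\|$. With $t_0=4/5$, define
$$C_0=\sum_{i=1}^N\Big(1+\big(\eta^{-2}+\tfrac12\eta^2\big)\|q_i\|^2\Big),\qquad \gamma=\tfrac53\Big(C_0-\tfrac12t_0^2\eta^2+\tfrac12t_0^3\eta^3\Lambda_0\Big),$$
$$g=-\gamma e_0-\sum_{i=1}^N\Big(\eta^{-3}+\eta-\tfrac12\eta^3\|q_i\|^2\Big)q_i,\qquad f^k=\langle g,\cdot\rangle .$$
Then $\gamma\ge1$ and $\gamma=O(N\eta^{-2})$.

*Step 2: Reduction to a spherical cap.* Write $d_0\in\bar{\mathcal B}(b_0,4)$ as $-\rho u$ with $\rho>0$ and $\|u\|=1$. Then $1\le\rho\le9$, and the directions $u=(u_0,\xi)$ that occur are exactly those with $u_0\ge3/5$. Put
$$h_i(u)=\max_{y\in\mathcal G_i}\langle y,u\rangle,\qquad H(u)=\langle g,u\rangle+\sum_{i=1}^Nh_i(u).$$
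By Lemma 1, the condition on $y_0=-g-\sum_{i\ge1}y_i$ is $\langle y_0,d_0\rangle\ge\sigma_0\|d_0\|^2$. Thus $0\in\mathcal M$ if and only if $H(u)\ge\eta^4\rho$ for some admissible $(\rho,u)$. Let $H^*$ be the maximum of $H$ on the cap. Then
$$H^*\ge9\eta^4\ \Longrightarrow\ 0\in\mathcal M,\qquad\qquad H^*\le0\ \Longrightarrow\ 0\notin\mathcal M. \tag{8}$$

*Step 3: Expansion of $H$.* For $i\ge1$ and a unit vector $u$,
$$h_i(u)=\max_{\|w\|\le1}\big(\langle b_i+w,u\rangle+r_i\|b_i+w\|\big).$$
Replacing $r_i$ by $\eta\|q_i\|$ changes this by $O(\eta^4)$. Also,
$$0\le\|b_i+w\|-\|b_i\|-\frac{\langle b_i,w\rangle}{\|b_i\|}\le\frac{\|w\|^2}{2\|b_i\|}.$$
With $s_i=\langle q_i,u\rangle=(Q\xi)_i$, it follows that
$$h_i(u)=\eta^{-3}s_i+\eta^{-2}\|q_i\|^2+\|u+\eta q_i\|+O(\eta^4).$$
Taylor's theorem gives
$$\|u+\eta q_i\|=1+\eta s_i+\tfrac12\eta^2\big(\|q_i\|^2-s_i^2\big)+\tfrac12\eta^3\big(s_i^3-s_i\|q_i\|^2\big)+O(\eta^4).$$
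The terms linear in $s_i$ are cancelled by $\langle g,u\rangle$, so
$$H(u)=C_0-\gamma u_0+F(\xi)+O(N\eta^4),\qquad F(\xi)=-\tfrac12\eta^2\|Q\xi\|^2+\tfrac12\eta^3S(Q\xi). \tag{9}$$

*Step 4: Maximization.* Write $\xi=tv$ with $\|v\|=1$ and $0\le t\le t_0$. The $t$-derivative of $-\gamma\sqrt{1-t^2}+F(tv)$ is at least $t(\gamma-4\eta^2-12\eta^3)\ge0$. Hence the main term of (9) is largest at $t=t_0$, where $u_0=3/5$.

Let $\beta=\|v-\Pi v\|$. Then $\|Qv\|^2=1+3\beta^2$ and $\|Qv-\Pi v\|=2\beta$. The function $S$ is $12$-Lipschitz on $\bar{\mathcal B}(0,2)$, and $S(\Pi v)\le\Lambda$ because $\Lambda\ge0$. Thus $S(Qv)\le\Lambda+24\beta$, and
$$F(t_0v)+\tfrac12t_0^2\eta^2-\tfrac12t_0^3\eta^3\Lambda\ \le\ 12t_0^3\eta^3\beta-\tfrac32t_0^2\eta^2\beta^2\ \le\ 24\eta^4.$$
The left side vanishes when $v$ attains the maximum defining $\Lambda$. By the choice of $\gamma$,
$$H^*=\tfrac12t_0^3\eta^3(\Lambda-\Lambda_0)+O(N\eta^4). \tag{10}$$

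*Step 5: Conclusion.* Since $N\eta\le\Gamma/C$, the first term of (10) dominates both the error term and $9\eta^4$. Together with (8), this proves (a).

Increasing the radii by $\eta^7$ raises each $h_i$ by at most $2\eta^7$. It keeps $d_0\ne0$, and it adds only directions within $O(\eta^7)$ of the cap. The function $H$ is $O(N\eta^{-3})$-Lipschitz, being the support function of $g+\sum_{i\ge1}\mathcal G_i$. Hence (10) and the second implication in (8) remain valid, which proves (b).

Finally, Steps 2 and 3 apply equally in $\mathbb E$, with $\xi$ denoting coordinates $1,\dots,N$ of $u$. Take $u=\frac35e_0+\frac45e'$, where $e'$ is a unit vector orthogonal to $\mathbb R^n$. Then $\xi=0$, and (9) gives $H(u)=\frac12t_0^2\eta^2+O(\eta^3)\ge9\eta^4$. This proves (c). ∎

**Theorem 4.**

*(a) For every $m\ge n\ge2$, there is an instance with $m$ balls in $\mathbb R^n$ for which $\mathcal M\ne\widehat{\mathcal M}$.*

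*(b) The membership problem is NP-hard for $n=m$, even if $f^k$ is linear and $1/\theta$ is bounded by a polynomial in $n$.*

*Proof.* (a) Apply Lemma 4 with $N=n-1$, $\Pi=I$, $\Lambda=1$, $\Lambda_0=2$ and $\Gamma=1$. If $m>n$, add unknown functions with $\mathcal A_i=\{0\}$ and $\sigma_i=L_i=1$. At $x=0$ these have $\mathcal G_i=\widehat{\mathcal G}_i=\{0\}$.

(b) We reduce from the NP-complete clique problem [10], using a cubic form due to Nesterov [11]. Consider a graph with $p$ vertices, edge set $E\ne\emptyset$ and clique number $K^*$. We must decide whether $K^*\ge K$ for a given $K$ with $3\le K\le p$.

Let $z$ have one coordinate for each vertex and each edge, and put
$$P(z)=\sum_{e=\{v,w\}\in E}z_vz_wz_e .$$
The Motzkin–Straus theorem [12] states that $\sum_{\{v,w\}\in E}\pi_v\pi_w$ has maximum $\frac12(1-1/K^*)$ over probability vectors $\pi$. Let $t$ denote the norm of the vertex part of $z$. Maximizing first over the edge part by the Cauchy–Schwarz inequality gives
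$$\max_{\|z\|=1}P(z)=\max_{0\le t\le1}t^2\sqrt{1-t^2}\,\sqrt{\tfrac12(1-1/K^*)}=\sqrt{\tfrac2{27}(1-1/K^*)} .$$

For each edge, take the four linear forms $\pm z_v\pm z_w\pm z_e$ with an even number of minus signs. Their cubes sum to $24z_vz_wz_e$, and their squares sum to $4(z_v^2+z_w^2+z_e^2)$. Append pairs of forms $z_j,-z_j$ until the sum of all the squares is $4p\|z\|^2$. This does not change the sum of the cubes.

The $N=O(p^3)$ forms are the rows of an integer matrix $U$ with $U^\top U=4pI$ and $S(Uz)=24P(z)$. For $\Pi=UU^\top/(4p)$ we therefore have
$$\Lambda=\phi(K^*),\qquad\text{where}\quad\phi(j)=24(4p)^{-3/2}\sqrt{\tfrac2{27}(1-1/j)}<1.$$
The interval $[\phi(K-1),\phi(K)]$ has length $\Omega(p^{-7/2})$. Choose a rational $\Lambda_0$ in its middle third, and take $\Gamma$ to be a small constant multiple of $p^{-4}$. Then $|\Lambda-\Lambda_0|\ge\Gamma$, and $\Lambda>\Lambda_0$ exactly when $K^*\ge K$. Lemma 4 with $\theta=\eta^7$ completes the reduction. ∎

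Thus, unless P = NP, no polynomial-time test of any kind extends from $n>m$ to $n=m$.

## VI. Algorithm and Example

### A. Algorithm

Consider an instance of the membership problem. Any solution of (3) has $\|d_i\|\le\|b_i\|+\epsilon_i$, and $\|y_i\|\le L_i\|d_i\|$ when $L_i<\infty$. A remaining $y_i$ is bounded through (3c). These estimates give an integer $B\ge4m$, of polynomial bit length, with $\operatorname{tr}Z^\top Z\le B$ for every solution.

> **Algorithm 1** (Membership test for balls)
>
> 1. Set $\zeta\leftarrow\theta/(2+1/\sigma_1)$ and compute $B$.
> 2. Compute, with error at most $\zeta^2/3$, the value $\Psi^*=\min\{\Psi(Z,T):T\succeq Z^\top Z,\ \operatorname{tr}T\le B\}$.
> 3. Return "true" if the computed value is at most $\zeta^2/2$, and "false" otherwise.

**Theorem 5.** *Under (B1) or (B2), Algorithm 1 solves the membership problem in time polynomial in the bit length of the input. In particular, the time is polynomial in $\log(1/\theta)$.*

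*Proof.* The convex domain in Step 2 contains the Frobenius ball of radius $1/2$ about $(0,I)$, lies in the ball of radius $3B$ about that point, and has a polynomial-time membership test. The objective is a maximum of rational affine functions. The ellipsoid method minimizes such a function over such a body to any prescribed accuracy in polynomial time [13, Thm. 4.3.13].

If $x\in\mathcal M$, then $\Psi^*\le0$ and the output is "true". Conversely, if the output is "true", then $\Psi^*\le\zeta^2$. Hence there are $d_i,y_i\in\mathbb E$ with
$$\|d_i-b_i\|\le\epsilon_i+\zeta,\qquad\|d_i-\lambda_iy_i\|\le\delta_i\|y_i\|+\zeta,\qquad\Big\|g+\sum_iy_i\Big\|\le\zeta .$$
The first two bounds give $\|b_i-\lambda_iy_i\|-\delta_i\|y_i\|\le\epsilon_i+2\zeta$. Subtract $g+\sum_iy_i$ from $y_1$. This raises the left side for $i=1$ by at most $\zeta/\sigma_1$. The new vectors sum to $-g$ and satisfy (6) with radii $\epsilon_i+\theta$. By Theorem 1, $x\in\mathcal M$ for the enlarged radii. ∎

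### B. Example

Let $n\ge2$, $f^k=0$ and $x=5e_1$, where $e_1,e_2,\dots$ are the coordinate vectors. Let every $\mathcal A_i$ be the disc of radius $3$ about the origin in the plane spanned by $e_1,e_2$. Take $\sigma_i=w_i$ and $L_i=9w_i$ for positive integers $w_i$.

Every $d\in x-\mathcal A_i$ satisfies
$$10\langle d,e_1\rangle\ge\|d\|^2+16\ge8\|d\|,$$
with equality throughout exactly at $d=\frac{16}5e_1\pm\frac{12}5e_2$. If $\|y-5w_id\|\le4w_i\|d\|$, then
$$\langle y,e_1\rangle\ge w_i\big(5\langle d,e_1\rangle-4\|d\|\big)\ge0.$$
The vectors of $\mathcal G_i$ with $\langle y,e_1\rangle=0$ are therefore $\pm12w_ie_2$. By (2), $x\in\mathcal M$ if and only if $\sum_i\pm w_i=0$ for some choice of signs. This is the NP-complete partition problem [10].

The example shows that some restriction on the regions is needed, since exact membership for flat discs is NP-hard even when $n>m$.

It also shows that (H2) cannot be dropped. For $n=2$ the discs are balls and (H1) holds. With $m=3$ and $w=(1,1,1)$ we have $x\notin\mathcal M$. However, $\widehat{\mathcal G}_i$ contains every vector of length $12$ orthogonal to $e_1$. Three such vectors in $\mathbb E$ can sum to zero, so $x\in\widehat{\mathcal M}$.

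## VII. Conclusions

We characterized the possible minimizers of a sum of a known convex function and several unknown strongly convex functions with uncertain minimizers. An LMI is necessary and sufficient when the uncertainty regions have fewer than $n$ spherical or linear constraints in total. For $m$ balls, it yields a polynomial-time test when $n>m$, while the same problem is NP-hard when $n=m$.

Two questions remain open. The first is the complexity of membership for many balls in general position when $n\ge3$ is fixed. The second concerns points where $f^k$ is not differentiable: our characterization remains exact there, but it requires a search over $\partial f^k(x)$.
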